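\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}

\begin{document}

\title[The order of optimality conditions]{The order of optimality conditions in generic families of constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider generic $p$-parameter families of smooth problems of minimizing $f(x)$ subject to $G(x)\in C$, where $C$ is any closed semialgebraic set. We prove that, for every value of the parameter and at every feasible point, local optimality is decided by the derivatives of order at most $p+2$. Moreover, critical points are H\"older stable with exponent $1/(p+1)$. These numbers are sharp, and no constraint qualification is assumed. For nonlinear programs, the necessary conditions based on high-order tangent vectors become sufficient at an order that depends only on $p$. This order grows faster than any polynomial and more slowly than any exponential.
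\end{abstract}

\maketitle

\section{Introduction}

Optimality conditions of high order are designed for points at which the second-order theory gives no answer. Necessary conditions of arbitrary order were obtained by Hoffmann and Kornstaedt \cite{HK} and by many later authors; see \cite{CGT,Penot}. Our starting point is the paper of Gorokhovik \cite{Gor}, where they are derived for an arbitrary feasible set from its extended tangent cones. These conditions form an infinite sequence. Here we ask how far along this sequence one has to go.

In the worst case there is no useful answer. No finite order is enough for smooth data, and for polynomial data the order of a strict minimum can be exponential in the dimension \cite[Example 1]{Kollar}. For a single generic problem, on the other hand, order two is enough. This was shown by Spingarn and Rockafellar \cite{SR} for nonlinear programs and by Drusvyatskiy, Ioffe and Lewis \cite{DIL} for semialgebraic problems. High orders become unavoidable in families of problems
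\begin{equation}\label{P}
\text{minimize } f(x,u)\quad\text{subject to}\quad x\in Q(u):=\{x\in\R^n\mid G(x,u)\in C\},
\end{equation}
with a parameter $u\in\R^p$. A small perturbation of the family then moves the degenerate points without removing them.

Jongen, Jonker and Twilt \cite{JJT} classified the critical points of generic nonlinear programs for $p=1$. Hamada, Hayano and Teramoto \cite{HHT} classified generic systems of equalities and inequalities depending on a few parameters. For large $p$ there is no finite list of smooth normal forms. The general theory of finite determinacy \cite{Toug} gives finiteness results, but not the optimal order. For an individual function, conditions under which a Taylor polynomial decides local minimality were recently given by Pham \cite{Pham}.

We determine the optimal order for all $p$ without any classification. Theorem \ref{t1} shows that in a generic family the derivatives of order at most $p+2$ decide local optimality everywhere, and that every local minimizer has growth of order at most $p+2$. The theorem also gives the sharp exponents for the stability of critical points, for the error bound and for the {\L}ojasiewicz gradient inequality. None of these numbers depends on the dimensions or on $C$. Thus they apply equally to nonlinear, semidefinite, complementarity and rank-constrained programs.

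It follows that the conditions of \cite{Gor}, taken together, are sufficient in generic families. However, the order of the \emph{tangent vectors} they need is much larger than the order of the derivatives. Theorem \ref{t2} shows that for nonlinear programs it lies between $\exp(c_1p^{1/3})$ and $\exp(c_2p^{1/2}\log p)$ for large $p$.

The method comes from the theory of sufficiency of jets. Property $(\mathrm B_k)$ below is a variant of Kuo's condition \cite{Kuo}. The idea of making a jet sufficient by adding generic terms of higher degree goes back to Thom \cite{Thom} and Bochnak \cite{Boch}, and the unconstrained case of Theorem \ref{t1} can be extracted from that theory. What is new is the treatment of a singular set $C$ and of degenerate constraints with no loss in the exponents, together with the bounds on the order of tangent vectors.

We use the following notation. The Euclidean norm is $|\cdot|$, and $d(x,Q)$ is the distance from $x$ to $Q$. We write $a\asymp b$ if $a/b$ stays between two positive constants. Smooth means $C^\infty$. The set $C\subset\R^m$ is nonempty, closed and semialgebraic, and $F=(f,G)$. By $\PP_k$ we denote the space of polynomial maps $\R^n\to\R^{1+m}$ of degree at most $k$. Standard facts on semialgebraic sets can be found in \cite{BCR}.

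Let us recall the conditions of \cite{Gor}. Consider sequences
\[
\bar x+t_jh_1+\dots+t_j^{k-1}h_{k-1}+t_j^{k-1}\tau_jw_j\in Q,\qquad t_j,\tau_j\to0_+,\quad w_j\to w .
\]
The vectors $w$ obtained with $\tau_j=t_j$ form the proper tangent set $T^k_{pr}Q(\bar x,h_1,\dots,h_{k-1})$. Those obtained with $\tau_j/t_j\to\infty$ form the asymptotic tangent cone $T^k_\infty Q(\bar x,h_1,\dots,h_{k-1})$. The $h_i$ are allowed to vanish. Let $\pi_s(h_1,\dots,h_s)$ be the Taylor coefficient of $t^s$ in $f(\bar x+th_1+\dots+t^sh_s)$. By \cite[Theorem 1]{Gor}, a local minimizer of a smooth $f$ over $Q$ satisfies the following condition for each $k\ge2$.
\begin{itemize}
\item[$(\mathrm T_k)$] If $\pi_s(h_1,\dots,h_s)=0$ for $1\le s<k$, then $\pi_k(h_1,\dots,h_{k-1},w)\ge0$ for all $w\in T^k_{pr}Q(\bar x,h_1,\dots,h_{k-1})$, and $f'(\bar x)w\ge0$ for all $w\in T^k_\infty Q(\bar x,h_1,\dots,h_{k-1})$.
\end{itemize}
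By $(\mathrm T_1)$ we mean that $f'(\bar x)$ is nonnegative on the contingent cone of $Q$ at $\bar x$.

In Section 2 we estimate the codimension of the set of jets for which the Fritz John system has no error bound of a given order. Section 3 contains the optimality conditions for generic families. Section 4 deals with the order of tangent vectors.

\section{High-order error bounds for the Fritz John system}

Fix a finite stratification of $C$ by semialgebraic $C^2$ manifolds that satisfies Verdier's condition (w). Such a stratification always exists \cite{Verdier,Loi}. For $y\in C$ let $N(y)$ be the normal space at $y$ to the stratum containing $y$. Condition (w) implies that for each $\bar y\in C$ there is a constant $M$ such that
\begin{equation}\label{w}
d(\lambda,N(\bar y))\le M|y-\bar y|\,|\lambda|\quad\text{for all }y\in C\text{ near }\bar y\text{ and all }\lambda\in N(y).
\end{equation}
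If $y$ is a point of $C$ nearest to $z$, then $z-y\in N(y)$. Hence, by \eqref{w}, $N(y)$ contains the limiting normal cone to $C$ at $y$.

In this section there is no parameter, and $\bar x$ is a feasible point, that is, $G(\bar x)\in C$. Multipliers $\mu=(\lambda_0,\lambda)\in\R\times\R^m$ are row vectors, so that $\mu F'=\lambda_0f'+\lambda G'$.

\begin{definition}
The point $\bar x$ is \emph{critical} if $\mu F'(\bar x)=0$ for some nonzero $\mu\in\R\times N(G(\bar x))$. It is \emph{degenerate} if such a $\mu$ exists with $\lambda_0=0$.
\end{definition}

Suppose that $\bar x$ is not critical. Then near $\bar x$ the preimage of the stratum through $G(\bar x)$ is a manifold of feasible points on which $f$ has a nonzero derivative. So $(\mathrm T_1)$ fails. In particular, all local minimizers are critical.

For $x\in\R^n$, $y\in C$ and a \emph{unit} vector $\mu\in\R\times N(y)$ we define the residuals
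\[
\alpha=|\mu F'(x)|,\qquad \beta=|G(x)-y|.
\]

\begin{definition}
Let $k\ge1$. The map $F$ has property $(\mathrm A_k)$, respectively $(\mathrm B_k)$, at $\bar x$ if there is $c>0$ such that
\begin{align}
\alpha+\beta&\ge c|x-\bar x|^k,\tag{$\mathrm A_k$}\\
|x-\bar x|\,\alpha+\beta&\ge c|x-\bar x|^k\tag{$\mathrm B_k$}
\end{align}
for all $x$ near $\bar x$ and all $y$ and $\mu$ as above.
\end{definition}

Clearly $(\mathrm B_k)\Rightarrow(\mathrm A_k)\Rightarrow(\mathrm B_{k+1})$. By Taylor's formula, $(\mathrm B_k)$ for a $C^k$ map depends only on its Taylor polynomial of degree $k$ at $\bar x$. Likewise, $(\mathrm A_k)$ for a $C^{k+1}$ map depends only on its Taylor polynomial of degree $k+1$. For polynomial maps all these notions will refer to $\bar x=0$, and they presuppose $G(0)\in C$. By the Tarski--Seidenberg theorem they define semialgebraic subsets of the spaces $\PP_l$.

\begin{proposition}\label{first}
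The critical maps have codimension at least $n$ in $\PP_1$, and the degenerate maps have codimension at least $n+1$. A $C^1$ map has property $(\mathrm B_1)$ at a noncritical point. At a nondegenerate point it satisfies the inequality $(\mathrm B_1)$ for multipliers with $\lambda_0=0$.
\end{proposition}

\begin{proof}
The pairs $(y,\mu)$ with $y\in C$ and $\mu$ a unit vector of $\R\times N(y)$ form a set of dimension $m$. Those with $\lambda_0=0$ form a set of dimension at most $m-1$. For each pair, the equations $G(0)=y$ and $\mu F'(0)=0$ define an affine subspace of $\PP_1$ of codimension $m+n$. This gives both estimates.

If $(\mathrm B_1)$ fails, then $\alpha\to0$ and $\beta\to0$ along a sequence of triples $(x,y,\mu)$ with $x\to\bar x$. By \eqref{w}, any limit of the multipliers belongs to $\R\times N(G(\bar x))$, and it annihilates $F'(\bar x)$. If $\lambda_0=0$ along the sequence, the same is true of the limit.
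\end{proof}

The next proposition is the main step.

\begin{proposition}\label{step}
Let $F$ be a polynomial map with $G(0)\in C$, and let $k\ge2$. Let $H$ range over the homogeneous polynomial maps $\R^n\to\R^{1+m}$ of degree $k$.
\begin{itemize}
\item[(i)] The set of $H$ for which $F+H$ fails $(\mathrm B_k)$ has empty interior.
\item[(ii)] If $F$ is nondegenerate, the set of $H$ for which $F+H$ fails $(\mathrm A_{k-1})$ has empty interior.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $f(0)=0$. Write $F_H=(f_H,G_H)=F+H$, and suppose that the property in question fails for all $H$ in an open ball $U$. Using the residuals of $F_H$, put
\[
R=\frac{|x|\alpha+\beta}{|x|^k}\ \text{ in case (i)},\qquad R=\frac{\alpha+\beta}{|x|^{k-1}}\ \text{ in case (ii)}.
\]
Let $R_0(t,H)$ be the infimum of $R$ over all triples $(x,y,\mu)$ with $|x|=t$. For each $H\in U$ this is a semialgebraic function of $t$ whose lower limit at $0$ is zero. Hence it tends to zero. By semialgebraic choice there are semialgebraic maps $x,y,\mu$ of $(t,H)$ with $|x|=t$ and $R\le R_0+t$.

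Using a cell decomposition, we shrink $U$ and choose $\varepsilon>0$ so that on $(0,\varepsilon)\times U$ these maps are analytic, $R\le1$, and $y$ stays in one stratum. In particular the maps are bounded. We now apply the Puiseux theorem with parameters \cite{Paw}. It states that for a bounded analytic semialgebraic map on $(0,\varepsilon)\times U$ there is an integer $q\ge1$ such that, after the substitution $t=s^q$, the map extends analytically across $s=0$ near every $H$ outside a nowhere dense set. After shrinking again, $x,y,\mu$ are therefore analytic in $(s,H)$ for $s$ near $0$ and $H\in U$.

The \emph{order} of an analytic function of $(s,H)$ is the exponent of the highest power of $s$ dividing it. Orders add under multiplication. We write $O(t^j)$ or $o(t^j)$ when the estimate holds for each $H\in U$. This means that the order is at least $qj$ or greater than $qj$, respectively. Let $\DD$ denote either $s\partial_s$ or the derivative $\partial_E$ with respect to $H$ in a direction $E$. These operators do not decrease the order. Moreover, $s\partial_s$ preserves the order of a function that vanishes at $s=0$.

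Put
\[
\varphi=f_H(x),\qquad e=G_H(x)-y,\qquad v=\mu F_H'(x).
\]
Since $y$ stays in one stratum and $\lambda\in N(y)$, we have $\lambda\,\DD y=0$. The chain rule gives
\begin{equation}\label{id}
\lambda_0\,\DD\varphi+\lambda\,\DD e=v\,\DD x+\mu\,(\DD H)(x),
\end{equation}
where $\DD H=0$ for $\DD=s\partial_s$, and $\DD H=E$ for $\DD=\partial_E$. In both cases (i) and (ii) we have $v=o(t^{k-1})$ and $\DD x=O(t)$. Thus $v\,\DD x=o(t^k)$. We claim that
\begin{equation}\label{claim}
\mu E(x)=o(t^k)\quad\text{for every homogeneous }E\text{ of degree }k.
\end{equation}

In case (i) we have $e=o(t^k)$, and so $\DD e=o(t^k)$. With $\DD=s\partial_s$, \eqref{id} gives $\lambda_0\,s\partial_s\varphi=o(t^k)$. Since $\varphi$ vanishes at $s=0$, the order of $\partial_E\varphi$ is at least that of $s\partial_s\varphi$. Hence $\lambda_0\,\partial_E\varphi=o(t^k)$. Now \eqref{id} with $\DD=\partial_E$ gives \eqref{claim}.

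In case (ii) we only know that $e=o(t^{k-1})$, and we recover the missing order from the multipliers. Since $k\ge2$, we have $y-G(0)=O(t)$ and $\mu F'(0)=O(t)$. By \eqref{w}, $\mu$ is within $O(t)$ of $\R\times N(G(0))$. Therefore it is within $O(t)$ of the subspace
\[
\{\bar\mu\in\R\times N(G(0))\mid \bar\mu F'(0)=0\}.
\]
This subspace does not depend on $H$, and it is nonzero because $|\mu|=1$. By nondegeneracy it is a line not contained in $\{\lambda_0=0\}$. As $U$ is connected, $\mu=\bar\mu+O(t)$ for one constant unit vector $\bar\mu$ with $\bar\lambda_0\ne0$. Consequently $\tilde\lambda=\lambda/\lambda_0$ is analytic near $s=0$, and $\DD\tilde\lambda=O(t)$. For $\ell=\varphi+\tilde\lambda e$ we obtain from \eqref{id}
\[
\DD\ell=\DD\varphi+\tilde\lambda\,\DD e+(\DD\tilde\lambda)e=\lambda_0^{-1}\mu\,(\DD H)(x)+o(t^k).
\]
Since $\ell$ vanishes at $s=0$, the choice $\DD=s\partial_s$ shows that $\ell=o(t^k)$. Then $\partial_E\ell=o(t^k)$, and the choice $\DD=\partial_E$ gives \eqref{claim}.

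Finally, fix $H\in U$. Let $\theta$ and $\mu^0$ be the limits of the unit vectors $x/t$ and $\mu$ as $t\to0$. For $E(x)=\langle\theta,x\rangle^k(\mu^0)^\top$ we have $\mu E(x)/t^k\to1$, which contradicts \eqref{claim}.
\end{proof}

\begin{proposition}\label{codim}
Let $k\ge1$. Let $\Sigma_k\subset\PP_{k+1}$ consist of the degenerate maps that fail $(\mathrm B_k)$ and the nondegenerate maps that fail $(\mathrm A_k)$. Then $\Sigma_k$ has codimension at least $n+k$.
\end{proposition}

\begin{proof}
Let $S_j\subset\PP_j$ be the set of degenerate maps that fail $(\mathrm B_j)$. For $j\ge2$, deleting the terms of degree $j$ sends $S_j$ into $S_{j-1}$. By Proposition \ref{step}(i), each fibre has codimension at least one in the space of these terms. Since $\operatorname{codim}S_1\ge n+1$, induction gives $\operatorname{codim}S_k\ge n+k$.

For $j\ge2$ let $S_j'\subset\PP_j$ be the set of nondegenerate maps that fail $(\mathrm A_{j-1})$. Let $S_1'\subset\PP_1$ be the set of nondegenerate critical maps. Truncation again sends $S_j'$ into $S_{j-1}'$; for $j=2$ this follows from Proposition \ref{first}. We have $\operatorname{codim}S_1'\ge n$, so Proposition \ref{step}(ii) gives $\operatorname{codim}S_{k+1}'\ge n+k$.

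The set $\Sigma_k$ is the union of $S'_{k+1}$ and the preimage of $S_k$ under truncation.
\end{proof}

\section{High-order optimality conditions in generic families}

\begin{definition}\label{gen}
A statement holds \emph{for generic $p$-parameter families} if there is a closed semialgebraic set $\Sigma\subset\PP_{p+2}$ of codimension greater than $n+p$ with the following property. The statement is true for every smooth $F:\R^n\times\R^p\to\R^{1+m}$ such that, for all $(x,u)$, the Taylor polynomial of degree $p+2$ of $z\mapsto F(x+z,u)$ lies outside $\Sigma$.
\end{definition}

\begin{remark}
This implies genericity in both usual senses. By Thom's transversality theorem \cite{GG}, the families that avoid $\Sigma$ form an open dense set in the Whitney $C^\infty$ topology. Also, for \emph{every} smooth family $F$, the family $F(x,u)+P(x)$ avoids $\Sigma$ for almost all $P\in\PP_{p+2}$. Indeed, an exceptional $P$ is determined smoothly by $(x,u)$ and an element of $\Sigma$, and $n+p+\dim\Sigma<\dim\PP_{p+2}$.
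\end{remark}

We need a standard argument from the theory of metric regularity (cf.\ \cite{Ioffe}).

\begin{proposition}\label{slope}
Let $\Phi$ be a $C^1$ map on a neighborhood of the closed ball with center $x_0$ and radius $\rho$. Let $S$ be a closed set with $d_0:=d(\Phi(x_0),S)<\sigma\rho$. Suppose that $|\mu\Phi'(x)|>\sigma$ whenever $x$ lies in the ball, $z$ is a point of $S$ nearest to $\Phi(x)$, $0<|\Phi(x)-z|\le d_0$, and $\mu$ is the unit vector in the direction of $\Phi(x)-z$. Then $\Phi(x)\in S$ for some $x$ with $|x-x_0|\le d_0/\sigma$.
\end{proposition}

\begin{proof}
Let $x$ minimize $d(\Phi(\cdot),S)+\sigma|\cdot-x_0|$ over the ball. The minimum is at most $d_0$. So $d(\Phi(x),S)\le d_0$ and $|x-x_0|\le d_0/\sigma<\rho$. Suppose that $\Phi(x)\notin S$, and let $z\in S$ be nearest to $\Phi(x)$. Then $x$ also minimizes $|\Phi(\cdot)-z|+\sigma|\cdot-x_0|$. This gives $|\mu\Phi'(x)|\le\sigma$, a contradiction.
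\end{proof}

From now on we omit $u$ from the notation once its value is fixed.

\begin{theorem}\label{t1}
For generic $p$-parameter families \eqref{P} the following holds. For every $u$ and every $\bar x\in Q=Q(u)$ there are $c>0$ and a neighborhood $V$ of $\bar x$ with these properties.
\begin{itemize}
\item[(a)] Exactly one of two alternatives occurs. Either
\begin{equation}\label{I}
\max\{f(x)-f(\bar x),\,d(G(x),C)\}\ge c|x-\bar x|^{p+2}\quad\text{for all }x\in V,
\end{equation}
or there is a sequence $x_j\to\bar x$ in $Q\setminus\{\bar x\}$ such that
\begin{equation}\label{II}
f(x_j)\le f(\bar x)-c|x_j-\bar x|^{p+2}.
\end{equation}
The same alternative occurs, with other $c$ and $V$, for all $C^{p+2}$ data $(\tilde f,\tilde G)$ that have the same derivatives as $(f,G)$ at $\bar x$ up to order $p+2$. Thus these derivatives decide whether $\bar x$ is a local minimizer.
\item[(b)] If $\|\tilde F-F\|_{C^1(V)}\le\varepsilon$, then every critical point $x\in V$ of $\tilde F$ satisfies $c|x-\bar x|^{p+1}\le\varepsilon$.
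\item[(c)] For all $x\in V$ one has $c\,d(x,Q)^{p+1}\le d(G(x),C)$.
\item[(d)] For all $x\in Q\cap V$ and all $\lambda\in N(G(x))$ one has
\[
|f'(x)+\lambda G'(x)|\ge c\,|f(x)-f(\bar x)|^{(p+1)/(p+2)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take for $\Sigma$ the closure of $\Sigma_{p+1}$. Its codimension exceeds $n+p$ by Proposition \ref{codim}. We may assume that $\bar x=0$ and $f(0)=0$. Put $k=p+2$. Whether or not $0$ is degenerate, $F$ has property $(\mathrm A_{p+1})$, and hence $(\mathrm B_k)$. The inequality $(\mathrm B_{p+1})$ also holds for multipliers with $\lambda_0=0$. At a degenerate point this follows from the choice of $\Sigma$, and at a nondegenerate point from Proposition \ref{first}. Let $c_0$ be a common constant for these three inequalities.

(a) The alternatives exclude each other. Suppose that \eqref{I} fails for all $c$ and $V$. Then there are nonzero points $z_j\to0$ such that, with $r_j=|z_j|$,
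\[
\max\{f(z_j),d(G(z_j),C)\}=o(r_j^k).
\]
Put $\varepsilon=2^{-k-5}c_0$. We apply Proposition \ref{slope} to $F$ at $z_j$ with
\[
S=(-\infty,-\varepsilon r_j^k]\times C,\qquad\rho=r_j/2,\qquad\sigma=2^{-k-2}c_0r_j^{k-1}.
\]
For large $j$ we have $d_0\le2\varepsilon r_j^k<\sigma\rho$. Let $x$, $z$ and $\mu$ be as in that proposition, and let $y$ be the component of $z$ in $C$. Then $\mu\in\R\times N(y)$, $\beta\le d_0$ and $r_j/2\le|x|\le2r_j$. So $(\mathrm B_k)$ gives
\[
2r_j\alpha\ge(2^{-k}c_0-2\varepsilon)r_j^k,
\]
and therefore $\alpha>\sigma$. We obtain points $x_j\in Q$ with $r_j/2\le|x_j|\le2r_j$ and $f(x_j)\le-\varepsilon r_j^k$. This is \eqref{II}.

The argument used only $(\mathrm B_k)$. Both $(\mathrm B_k)$ and the validity of \eqref{I} for some $c$ and $V$ depend only on the Taylor polynomial of degree $k$. This proves the assertion about $(\tilde f,\tilde G)$.

(b) Apply $(\mathrm A_{p+1})$ with $y=\tilde G(x)$ and with a unit multiplier $\mu$ such that $\mu\tilde F'(x)=0$. Then $\alpha\le\varepsilon$ and $\beta\le\varepsilon$.

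(c) Put $r=|x|$, $d_0=d(G(x),C)$ and $\varepsilon=2^{-p-4}c_0$. If $d_0\ge\varepsilon r^{p+1}$, it is enough to note that $d(x,Q)\le r$. Otherwise apply Proposition \ref{slope} to $G$ and $C$ at $x$, with $\rho=r/2$ and $\sigma=2^{-p-3}c_0r^p$. Its hypothesis follows, as in (a), from $(\mathrm B_{p+1})$ with $\lambda_0=0$. Since $r>(d_0/\varepsilon)^{1/(p+1)}$, we get $d(x,Q)\le d_0/\sigma=O(d_0^{1/(p+1)})$.

(d) We first prove a constrained form of the Bochnak--{\L}ojasiewicz inequality: there is $M$ such that
\begin{equation}\label{BL}
|\lambda_0f(x)|\le M(|x|\alpha+\beta)
\end{equation}
for all $x$ near $0$ and all $y$ and $\mu$. Replacing $F$ by its Taylor polynomial of degree $k$ changes both sides by $o(|x|^k)$. By $(\mathrm B_k)$ this error is absorbed in the right-hand side, so we may assume that $F$ is polynomial.

Suppose that \eqref{BL} fails. The curve selection lemma gives an analytic arc $(x,y,\mu)(s)$ with $x(0)=0$ and with $y(s)$ in one stratum for $s>0$, along which $\lambda_0f(x)\ne0$ and $|x|\alpha+\beta=o(|\lambda_0f(x)|)$. The identity \eqref{id}, with $H=0$ and $\DD=s\,d/ds$, gives
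\[
\lambda_0\DD\varphi=v\,\DD x-\lambda\,\DD e=O(|x|\alpha+\beta).
\]
Since $|\DD\varphi|\asymp|\varphi|=|f(x)|$, this is a contradiction.

Now let $x\in Q$, $\lambda\in N(G(x))$ and $\omega=|f'(x)+\lambda G'(x)|$. Take $y=G(x)$ and $\mu=(1,\lambda)/|(1,\lambda)|$. Then \eqref{BL} gives $|f(x)|\le M|x|\omega$, while $(\mathrm A_{p+1})$ gives $c_0|x|^{p+1}\le\omega$. These two inequalities imply (d).
\end{proof}

\begin{example}\label{sharp}
None of the orders in Theorem \ref{t1} can be improved. Let $n=1$ and consider the unconstrained family
\[
f(x,u)=x^{p+2}+u_1x+\dots+u_px^p .
\]
The map $(x,u)\mapsto(\partial_xf,\dots,\partial_x^{p+1}f)$ is a local diffeomorphism at the origin. Hence every sufficiently close smooth family has a point $(\bar x,u)$ at which these $p+1$ derivatives vanish and $\partial_x^{p+2}f>0$.

At such a point the derivatives of order at most $p+1$ do not decide optimality, and the exponents in (a) and (d) are attained. Subtracting $\varepsilon x$ from $f$ shows that the exponent in (b) is attained too. For (c), argue in the same way with $C=\{0\}$ and $G(x,u)=x^{p+1}+u_1+u_2x+\dots+u_px^{p-1}$.
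\end{example}

We return to the conditions $(\mathrm T_k)$. Put $\nu=(p+1)(p+3)$.

\begin{proposition}\label{arc}
Suppose that $F$ is smooth and that assertion \textup{(c)} of Theorem \ref{t1} holds at $\bar x$. Let $\gamma$ be a smooth arc such that, for some integer $l\ge1$, some $c>0$ and all small $t>0$,
\[
|\gamma(t)-\bar x|\asymp t^l,\qquad f(\gamma(t))\le f(\bar x)-ct^{(p+2)l},\qquad d(G(\gamma(t)),C)=O(t^{\nu l}).
\]
Then $(\mathrm T_k)$ fails at $\bar x$ for some $k\le(p+2)l$.
\end{proposition}

\begin{proof}
Let $h_1,h_2,\dots$ be the Taylor coefficients of $\gamma$ at $0$. The first nonzero Taylor coefficient of $f\circ\gamma-f(\bar x)$ is negative, and its index $k$ is at most $(p+2)l$. Thus $\pi_1=\dots=\pi_{k-1}=0$ and $\pi_k(h_1,\dots,h_k)<0$. By (c),
\[
d(\gamma(t),Q)=O(t^{(p+3)l})=o(t^k).
\]
Hence $h_k\in T^k_{pr}Q(\bar x,h_1,\dots,h_{k-1})$. For $k=1$ this means that $h_1$ is a contingent vector.
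\end{proof}

\begin{corollary}
For generic $p$-parameter families \eqref{P} and for every $u$, a feasible point is a local minimizer if and only if it satisfies $(\mathrm T_k)$ for all $k$.
\end{corollary}

\begin{proof}
Necessity is \cite[Theorem 1]{Gor}. Suppose that $\bar x=0$ is not a local minimizer, and let $f(0)=0$. Let $(\hat f,\hat G)$ be the Taylor polynomial of $F$ of degree $\nu$. For large $j$ the points $x_j$ from \eqref{II} lie in the semialgebraic set
\[
\{x\ne0\mid \hat f(x)\le-\tfrac c2|x|^{p+2},\ d(\hat G(x),C)\le|x|^\nu\}.
\]
The curve selection lemma gives an analytic arc that starts at $0$ and enters this set. Proposition \ref{arc} applies to it.
\end{proof}

\section{The order of tangent vectors in nonlinear programming}

In this section $C=\{0\}^{m_1}\times(-\infty,0]^{m_2}$, stratified by the relative interiors of its faces. We write $F=(F_0,\dots,F_m)$ with $F_0=f$.

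\begin{definition}
Let $K(p)$ be the least $K\le\infty$ with the following property. For all $n,m_1,m_2$, for generic $p$-parameter families and for every $u$, each feasible point that satisfies $(\mathrm T_1),\dots,(\mathrm T_K)$ is a local minimizer.
\end{definition}

To bound $K(p)$ we show that descent can be found using only $O(\sqrt p)$ variables. Similar estimates of coranks underlie the bounds for multiplicities of solutions of generic systems of equations; see \cite{Pukh}.

\begin{proposition}\label{corank}
For generic $p$-parameter families the following holds at every critical point $\bar x$. Let $J\subset\{0,\dots,m\}$ and $I\subset\{1,\dots,n\}$. Let $r$ and $\kappa$ be the dimensions of the left and right kernels of the matrix $D=\partial F_J/\partial x_I(\bar x)$. Then
\[
(r-1)\kappa\le p.
\]
Moreover, if $\mu\ne0$ and $\mu D=0$, then the nullity $\delta$ of the Hessian of $\mu F_J$ restricted to $\ker D$ satisfies
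\[
\delta(\delta+1)/2\le p+r-1.
\]
\end{proposition}

\begin{proof}
We may assume that $r\ge1$. In the proof of Proposition \ref{first}, the critical maps were covered by an $m$-dimensional family of affine subspaces of codimension $m+n$. In each of these subspaces all rows of $F'(0)$ except one are arbitrary. Delete that row from $D$ if it is present. The left and right kernels of the remaining matrix have dimensions at least $r-1$ and $\kappa$, which is a condition of codimension at least $(r-1)\kappa$. Hence the critical maps that violate the first inequality have codimension greater than $n+p$.

Next fix a critical element of $\PP_1$ and a vector $\mu$. As the second derivatives vary, the restricted Hessian ranges linearly over all quadratic forms on $\ker D$. The forms of nullity $\delta$ have codimension $\delta(\delta+1)/2$. Up to scale, $\mu$ depends on $r-1$ parameters. Hence the critical maps that violate the second inequality also have codimension greater than $n+p$. Both exceptional sets are semialgebraic, and we take for $\Sigma$ the closure of their union.
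\end{proof}

We also use the quantitative curve selection lemma of Basu and Roy \cite[Theorem 4]{BR}. Let $S\subset\R^w$ be a semialgebraic set defined by any number of polynomials of degree at most $d$. Then each point of the closure of $S$ is the starting point of a semialgebraic path into $S$ whose Zariski closure has degree at most $(bd)^{4w+3}$, where $b$ is an absolute constant. If the path is not constant, choose a primitive analytic parametrization of its initial branch. By B\'ezout's theorem, a coordinate that is not identically zero then vanishes to order at most $(bd)^{4w+3}$.

\begin{theorem}\label{t2}
There is an absolute constant $M$ such that, for all $p\ge0$,
\[
2^{\sqrt[3]{2p}-2}<K(p)\le(p+2)^{M\sqrt{p+1}}.
\]
The lower bound is attained or exceeded on a nonempty open set of families.
\end{theorem}

\begin{proof}
\emph{The upper bound.} Take a family for which Theorem \ref{t1} and Proposition \ref{corank} hold. Let $\bar x=0$ be a feasible point that is not a local minimizer, and let $f(0)=0$. We may assume that $0$ is critical, since otherwise $(\mathrm T_1)$ fails.

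\emph{Step 1. A sequence of stationary points.} Replace each point $x_j$ in \eqref{II} by a minimizer of $f$ over $Q\cap\{|x|_\infty\le|x_j|_\infty\}$. The new sequence still satisfies \eqref{II}, with a smaller $c$. Let $I$ be the set of indices of the coordinates of $x_j$ whose modulus is less than $|x_j|_\infty$. Let $J$ consist of $0$ and the indices of the constraints active at $x_j$. After passing to a subsequence, $I$, $J$ and the signs of the coordinates outside $I$ do not depend on $j$.

The points $x_j$ then lie in a subspace $L$ with coordinates $(s,x_I)$, on which $x_i=\pm s$ for $i\notin I$. Each $x_j$ locally minimizes $f$ with respect to $x_I$ under the constraints $F_i=0$, $i\in J\setminus\{0\}$. Therefore
\begin{equation}\label{dep}
\text{the rows of }\ \partial F_J/\partial x_I(x_j)\ \text{ are linearly dependent.}
\end{equation}

Let $D$, $r$ and $\kappa$ be as in Proposition \ref{corank}. Letting $j\to\infty$ gives $F_J(0)=0$ and $r\ge1$. Let $J_1\subset J$ index a maximal independent set of rows of $D$. The functions $s$ and $F_{J_1}$, together with a suitable $\kappa$-tuple $\xi$ of the variables $x_I$, are local coordinates on $L$. For large $j$ the points $x_j$ lie on the manifold
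\[
W=\{x\in L\mid F_i(x)=0\text{ for }i\in J_1\setminus\{0\}\}.
\]
This manifold has coordinates $(\eta,\xi)$, where $\eta=(s,f)$ if $0\in J_1$ and $\eta=s$ otherwise.

\emph{Step 2. Reduction of the number of variables.} We construct a smooth map $\Phi(\zeta,a)$ into $W$, defined near a point $(0,\bar a)$, with three properties.
\begin{itemize}
\item[(i)] The total number of the variables $\zeta$ and $a$ is at most $3\sqrt p+2$.
\item[(ii)] We have $|\Phi(\zeta,a)|\asymp|\zeta|$. For large $j$, $x_j=\Phi(\zeta_j,a_j)$ with $(\zeta_j,a_j)\to(0,\bar a)$.
\item[(iii)] Let $\hat F(\zeta,a)$ be the Taylor polynomial of $F\circ\Phi$ of degree $\nu$ with respect to $\zeta$. There is a polynomial $\Delta(a)$ of degree at most $p$, with $\Delta(\bar a)\ne0$, such that $\Delta^{2\nu}\hat F$ is a polynomial in $(\zeta,a)$ of degree at most $\nu(2p+1)$.
\end{itemize}
If $\kappa\le\sqrt p$, take $\zeta=(\eta,\xi)$, no variables $a$, and $\Delta=1$, and let $\Phi$ be the chart of $W$.

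Now let $\kappa>\sqrt p$. By Proposition \ref{corank}, $r-1\le\sqrt p$, and either $r=1$ or $\kappa\le p$. Let $\psi$ be the $r$-tuple of functions $F_i$, $i\in J\setminus J_1$, restricted to $W$. The vectors $\partial/\partial\xi_i$ at $0$ form a basis of $\ker D$, so $\partial_\xi\psi(0)=0$. In the coordinates $(s,F_{J_1},\xi)$, condition \eqref{dep} says that $a_j\partial_\xi\psi(x_j)=0$ for some nonzero $a_j\in\R^r$. Divide $a_j$ by a component of largest modulus and pass to a subsequence. Then one fixed component of $a_j$ equals $1$, and $a_j\to\bar a$. We let $a$ range over the corresponding affine space of dimension $r-1$.

Let $\mu$ be the vector with $\mu D=0$ whose components outside $J_1$ are those of $\bar a$. The function $\mu F_J$ has zero derivative with respect to $x_I$ at $0$, and it equals $\bar a\psi$ where $s=0$ and $F_{J_1}=0$. Hence $\partial_\xi^2(\bar a\psi)(0)$ is its Hessian restricted to $\ker D$. By Proposition \ref{corank}, the nullity $\delta$ of this form is at most $2\sqrt p$.

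After a linear change of $\xi$, write $\xi=(\xi',\xi'')$ with $\xi'\in\R^\delta$, so that the matrix
\[
A(a)=\partial^2_{\xi''}(a\psi)(0)
\]
is invertible at $\bar a$. Put $\zeta=(\eta,\xi')$ and $\Delta=\det A$. By the implicit function theorem, the equation $\partial_{\xi''}(a\psi)=0$ has a unique local solution $\xi''=\Psi(\zeta,a)$. Since $\partial_\xi\psi(0)=0$, we have $\Psi(0,a)=0$. Let $\Phi(\zeta,a)$ be the point of $W$ with coordinates $(\zeta,\Psi(\zeta,a))$. Then (i) and (ii) hold.

If $r=1$, there are no variables $a$ and (iii) is immediate. Let $r\ge2$, so that $\kappa\le p$. The equation for $\Psi$ can be written as
\[
\Psi=\sum_{i=1}^r a^{(i)}A(a)^{-1}R_i(\zeta,\Psi),
\]
where $a^{(i)}$ are the components of $a$. The smooth maps $R_i$ do not depend on $a$, and they satisfy $R_i(0)=0$ and $\partial_{\xi''}R_i(0)=0$. The entries of the matrices $a^{(i)}A(a)^{-1}$ have the form $P/\Delta$, where $P$ and $\Delta$ have degree at most $\kappa$.

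The part $\Psi_d$ of degree $d$ in $\zeta$ is a polynomial of degree at most $2d-1$ in these entries. This follows by induction on $d$. Indeed, each term of $\Psi_d$ contains one entry and a product of components of $\Psi_{d_1},\dots,\Psi_{d_q}$, where $\sum d_i\le d$ and either $q\ge2$ or $\sum d_i<d$. It follows that $\hat F$ has degree at most $2\nu$ in these entries, which proves (iii).

\emph{Step 3. Selection of an arc.} We have $F\circ\Phi=\hat F+O(|\zeta|^{\nu+1})$ uniformly for $a$ near $\bar a$. Consider the set $S$ of pairs $(\zeta,a)$ such that $\zeta\ne0$, $\Delta(a)\ne0$ and
\[
\hat F_0\le-c'|\zeta|^{p+2},\qquad |\hat F_i|\le|\zeta|^\nu\ \ (1\le i\le m_1),\qquad \hat F_i\le|\zeta|^\nu\ \ (i>m_1).
\]
For small $c'>0$ it contains $(\zeta_j,a_j)$ for all large $j$. After clearing denominators and squaring, $S$ is described by polynomials of degree at most $2\nu(2p+1)$. The theorem of Basu and Roy gives an analytic arc $(\zeta(t),a(t))$ from $(0,\bar a)$ into $S$ with $|\zeta(t)|\asymp t^l$, where
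\[
l\le\bigl(2b\nu(2p+1)\bigr)^{12\sqrt p+11}.
\]
The arc $\gamma(t)=\Phi(\zeta(t),a(t))$ satisfies the hypotheses of Proposition \ref{arc}. So $(\mathrm T_k)$ fails for some $k\le(p+2)l$, and the upper bound follows.

\medskip
\emph{The lower bound.} Let $r\ge1$. In the variables $x_0,\dots,x_r$ consider the problem of minimizing $x_0x_1$ subject to
\begin{equation}\label{model}
x_i^2-x_0x_{i+1}=0\quad(1\le i<r),\qquad x_r^2-x_0^3=0.
\end{equation}
Add an arbitrary polynomial of degree at most two to each of these $r+1$ functions, and regard the coefficients as parameters. Their number is
\[
p_r=(r+1)(r+2)(r+3)/2.
\]
Take any smooth family that is sufficiently $C^3$-close to this one near the origin. By the inverse function theorem, it contains a problem whose Taylor polynomial of degree two at $x=0$ is that of the original problem. The coefficient of $x_0^3$ in its last constraint is $-b_0$ for some $b_0>0$. We study this problem.

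The quadratic parts of the constraints vanish simultaneously only on the $x_0$-axis. So the nonzero feasible points near $0$ have the form $x=(\tau,\tau z)$, where $z\to0$ as $x\to0$. After division by $\tau^2$, the constraints become smooth equations in $(\tau,z)$ of the form
\begin{equation}\label{blow}
z_i^2-z_{i+1}+O(\tau)=0\quad(1\le i<r),\qquad z_r^2-b_0\tau+o(\tau)=0.
\end{equation}
The last equation gives $\tau>0$ and $|z_r|\asymp\tau^{1/2}$. The others give, in turn, $|z_{r-1}|\asymp\tau^{1/4},\dots,|z_1|\asymp\tau^{2^{-r}}$. Since $f=\tau^2z_1+O(\tau^3)$, the function $f$ has the sign of $z_1$, and
\begin{equation}\label{rate}
|f(x)|\asymp|x|^{2+2^{-r}}\quad\text{on }Q\setminus\{0\}\text{ near }0.
\end{equation}
By the implicit function theorem, \eqref{blow} can be solved for $(\tau,z_2,\dots,z_r)$ in terms of $z_1$. Here $\tau\ne0$ if $z_1\ne0$, because $\tau=0$ forces $z=0$. Taking $z_1<0$, we see that $0$ is not a local minimizer.

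Suppose that $(\mathrm T_k)$ fails at $0$. Since $f'(0)=0$, the failure comes from a proper tangent vector $h_k$. Thus there are feasible points
\[
x^{(j)}=t_jh_1+\dots+t_j^kh_k+o(t_j^k)\quad\text{with}\quad -f(x^{(j)})\asymp t_j^k .
\]
Not all $h_i$ vanish. If $h_l$ is the first nonzero one, then $|x^{(j)}|\asymp t_j^l$, and \eqref{rate} gives $k=l(2+2^{-r})$. Hence $2^r$ divides $l$, and $k\ge2^{r+1}+1$.

Generic families are dense, and unused parameters can be added. Therefore $K(p)>2^{r+1}$ whenever $p\ge p_r$. If $2p\ge27$, take $r=\lfloor\sqrt[3]{2p}\rfloor-2$. Then $2p_r<(r+2)^3\le2p$, which gives the stated bound. If $2p<27$, the stated bound is less than $2$, and a nondegenerate unconstrained maximum shows that $K(p)\ge2$.
\end{proof}

\begin{remark}
In the problem \eqref{model}, tangent vectors of order greater than $2^{r+1}$ are needed to reject the origin, although derivatives of order three already show that it is not a minimizer. The reason is that the directions $h_1,\dots,h_{k-1}$ are attached to integer powers of a single parameter $t$. Theorem \ref{t2} shows that this cost cannot be avoided in generic families, and that it is subexponential in $p$ in all dimensions. We do not know the exact rate of growth of $\log K(p)$.
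\end{remark}

\end{document}
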